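# Safe Recalibration: Tight Limits on Worst-Task Control by Hypervolume Weighting

Claude

*Autonomous unpublished manuscript*

## Abstract

Hypervolume weighting balances $m$ tasks by maximizing the product of their slacks below a reference vector. FedHV calibrates this reference once, requires it to be safe at the starting model, and derives a worst-task guarantee that can be exponentially weak in $m$. We determine how far repeated calibration can improve that guarantee when every training stage is solved to optimality.

For nonconvex losses in $[0,1]$, setting all references to the best worst-task loss so far, plus the margin $\rho$, is **exactly minimax optimal**. Its worst-case excess loss after $T$ stages is within absolute constants of $q_m^T+\rho^{1/m}$, where $q_m^m+q_m^{m-1}=1$. Accuracy $\varepsilon$ therefore takes $\Theta(m\log(1/\varepsilon))$ stages and a margin of $(\Theta(\varepsilon))^m$, even for a rule that knows the losses.

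For convex losses and small margins, the optimal approximation ratio is $\widetilde\Theta(1+m/T^2)$. A new rule with unequal references attains it, and the lower bound covers all randomized rules. Thus $\widetilde\Theta(\sqrt m)$ stages are necessary and sufficient for any fixed ratio above one. Equal references and linear scalarization both need $\Omega(m)$ stages to reach ratio two.

## 1 Introduction

A model shared by several prediction tasks is often judged by its weakest task. FedHV (Dehghanpour et al., 2026) addresses this concern in federated learning by giving task $i$ a weight proportional to $(r_i-f_i(\theta))^{-1}$, where $f_i$ is the task loss and $r_i$ a reference loss. These weights descend the negative log-hypervolume
$$\Phi_r(\theta)=-\sum_{i=1}^m\log\bigl(r_i-f_i(\theta)\bigr).$$
The reference is obtained by adding a margin to losses observed during calibration. It must be *safe*: the starting model needs positive slack on every task.

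The resulting protection is weak. For references at most one, Proposition 4.4 of that paper bounds the smallest slack below by $e^{-\Phi_r}$. If some model has slack $1/2$ on every task, this promises only $2^{-m}$ for the hypervolume maximizer. The authors leave the effect of calibration margins open.

The natural remedy is to train, move the reference, and train again. Without the safety requirement, bisection on a common reference would find the best worst-task loss in $\log_2(1/\varepsilon)$ stages. With it, each reference must be justified by a model already in hand. We ask what the best possible sequence of safe references achieves.

**Contributions.**

- **Exact optimality.** For every $m$, $T$ and $\rho$, we construct a smooth one-dimensional instance on which no rule beats the worst-case guarantee of the uniform rule. The rule may know the instance and choose the $m$ references separately.
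- **Stages and margins.** We evaluate this guarantee up to absolute constants. The optimal contraction factor is the reciprocal of the golden ratio for two tasks and about $2^{-1/m}$ in general. A margin $\rho$ leaves an error of order $\rho^{1/m}$ that no number of stages removes.
- **Convex acceleration.** We give a safe rule that reaches a $(1+\varepsilon)$-approximation in $\sqrt m\cdot\mathrm{poly}(\log m,1/\varepsilon)$ stages, with no upper bound on the losses. We prove that $\Omega(\sqrt{m/\log m})$ stages are necessary.

## 2 Related Work

**Hypervolume-based optimization.** The hypervolume of a single solution is the Nash product of its slacks (Nash, 1950). Miranda and Von Zuben (2016) use it for neural-network training, and FedHV gives a federated implementation with a stationarity analysis. We study the outer problem of choosing references.

**Methods of centers.** Maximizing a product of slacks and then tightening the objective bound is the method of centers of Huard (1967). Our uniform rule is its minimax form with a margin. Pironneau and Polak (1972), Mifflin (1976) and Chaney (1982) analyze convergence rates of variants under convexity or regularity conditions. Our nonconvex rate needs neither. Its upper bound adapts the inequality used by Radzik (1992) for the discrete Newton method. To our knowledge, the sharp factor $q_m$, the margin law, and optimality among all safe rules are new. Renegar (1988) obtains a $\sqrt m$ iteration bound for linear programming by counting the objective constraint many times in the barrier. Hypervolume weighting fixes every exponent at one, so our acceleration needs a different mechanism.

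**Packing and resource sharing.** Multiplicative weights minimizes a maximum of nonnegative convex losses through linear scalarizations (Plotkin et al., 1995). Its cost grows with the *width*, the largest loss a solver can return relative to the optimum. Without a width bound, $\widetilde\Theta(m)$ scalarizations are necessary and sufficient at constant accuracy (Grigoriadis and Khachiyan, 1996). We show that safe hypervolume maximization improves this quadratically, and no further. Reducing the width across phases also appears in Criado et al. (2021). Our new ingredient is a pool of models that makes a whole family of references safe. Diakonikolas and Kornowski (2026) study packing under matrix–vector access, a different oracle. Our convex lower bound borrows the increasing offsets of Nemirovski (1994).

## 3 Safe Recalibration

### 3.1 Worst-task optimization

Let $\Theta$ be compact and convex, let $m\ge2$, and let $F=(f_1,\dots,f_m)$ be continuous and nonnegative on $\Theta$. Define
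$$W(\theta)=\max_i f_i(\theta),\qquad W^\star=\min_\Theta W,\qquad \mathrm{HV}_r(y)=\prod_i(r_i-y_i)_+ .$$
The *excess* of a model is $W(\theta)-W^\star$. Vector inequalities are coordinatewise, and $\Delta_m$ is the probability simplex.

### 3.2 Stages and rules

Fix an initial model $\theta^0$ and a margin $\rho>0$. After $t$ stages the *available* models are $\mathcal A_t=\mathrm{conv}\{\theta^0,\dots,\theta^t\}$. A rule may evaluate $F$ at any available model.

At stage $t$, the rule chooses a starting model $\theta'\in\mathcal A_{t-1}$ and a reference satisfying
$$r\ge F(\theta')+\rho\mathbf 1. \tag{1}$$
It receives a maximizer $\theta^t$ of $\mathrm{HV}_r(F(\cdot))$ over $\Theta$, with ties broken adversarially. After at most $T$ stages it outputs an available model $\hat\theta$.

Condition (1) is the initialization part of FedHV's safe-reference assumption. A stage idealizes a complete training run by granting it the smallest possible value of $\Phi_r$. There is no noise, delay or client heterogeneity.

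### 3.3 Two rules

**Uniform rule.** For losses in $[0,1]$, set $\gamma_0=1$. Stage $t$ uses the reference $R_t\mathbf 1$, where
$$R_t=\gamma_{t-1}+\rho,\qquad \gamma_t=\min\{\gamma_{t-1},W(\theta^t)\}.$$
The output is the best returned model.

**Pool rule.** For convex losses, this rule runs multiplicative weights in phases and stores each phase's models as a pool. To start a stage, it discards the pool members that have very large loss on a heavily weighted task and averages the rest. Appendix A.4 gives the full specification.

## 4 Theoretical Guarantees

### 4.1 Nonconvex losses

Let $q_m\in(0,1)$ solve $q^m+q^{m-1}=1$. Let $E(m,T,\rho)$ be the supremum of the uniform rule's excess over all instances with losses in $[0,1]$.

**Theorem 4.1 (Optimal safe recalibration).** *Let $m\ge2$, $T\ge1$ and $0<\rho\le1$.*

*(a) There is an instance with smooth $[0,1]$-valued losses on an interval on which every safe sequence of $T$ stages leaves excess at least $E(m,T,\rho)$. Its smoothness constant is absolute.*

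*(b) The minimax value satisfies*
$$\max\Bigl\{\frac{q_m^T}{15},\ \frac{\rho^{1/m}}3\Bigr\}\ \le\ E(m,T,\rho)\ \le\ \bigl(q_m^{mT}+\rho\bigr)^{1/m}.$$

Part (a) concerns which models can be reached. It therefore covers randomized rules and rules with any amount of calibration information.

Since $q_m^m<1/2<q_m^{m-1}$, the theorem has the following consequence.

**Corollary 4.2 (Stages and margin).** *For $0<\varepsilon<1$, a worst-case excess of at most $\varepsilon$ requires*
$$T\ge(m-1)\log_2\frac1{15\varepsilon}\qquad\text{and}\qquad\rho\le(3\varepsilon)^m .$$
*The uniform rule achieves it when $T\ge1+m\log_2(1/\varepsilon)$ and $\rho\le\varepsilon^m/2$.*

Safety thus multiplies the cost of bisection by essentially $m$. The proof compresses any run of the uniform rule into a list of numbers called a ladder. It then turns any ladder into a symmetric instance on which a stage advances at most one rung. Appendices A.1–A.3 contain the argument.

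### 4.2 Convex losses

**Theorem 4.3 (Accelerated recalibration).** *Let the losses be convex and nonnegative. Let $0<\varepsilon\le1$ and $J=\lceil4\log_2(4m/\varepsilon)\rceil$. For every $T\ge1$, the pool rule uses at most $T$ safe stages and returns*
$$W(\hat\theta)\le\Bigl(1+\varepsilon+\frac{CJ^{12}}{\varepsilon^7}\cdot\frac m{T^2}\Bigr)W^\star+3J\rho ,$$
*where $C$ is an absolute constant. The rule is deterministic and does not know $W^\star$.*

**Theorem 4.4 (Matching lower bound).** *Let $T\ge1$, $n=6T+1$ and $m\ge16n^2(1+\ln n)$. For every $\rho>0$ and every randomized safe rule with $T$ stages, there are nonnegative linear losses on a simplex such that, with probability at least $1/2$,*
$$W(\hat\theta)\ge\frac{m}{8n^2(1+\ln n)}\,W^\star .$$

For $\rho\le W^\star/J$ and constant $\varepsilon$, these bounds identify the optimal ratio as $1+m/T^2$ up to logarithmic factors. Convexity also reduces the cost of the margin from order $\rho^{1/m}$ to $O(\rho\log m)$.

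The upper bound uses a hypervolume stage as a linear scalarization with a hard cap on every loss. Each pool makes it safe to halve that cap. The lower bound hides a sequence of tasks and shows that a safe stage exposes at most three of them on average. Appendices A.4 and A.5 give the proofs.

## 5 Examples

**Equal references need $\Omega(m)$ stages under convexity.** Let $m\ge4$, $\Theta=[0,1]$ and $\theta^0=1$. Take $f_1=1+2\theta$ and $f_i=1-\theta$ for $i\ge2$, so that $W^\star=1$. If the reference $R\mathbf1$ returns $\theta<1$, first-order optimality gives
$$\frac2{R-f_1(\theta)}\ge\frac{m-1}{R-1+\theta}\ge\frac{m-1}R .$$
Hence $W(\theta)\ge(1-\frac2{m-1})R$. Safety forces $R$ above the best available value of $W$, so $W(\hat\theta)\ge3(1-\frac2{m-1})^T$.

**Linear scalarization needs $\Omega(m)$ stages.** This is the standard example. Take $f_i(\theta)=\theta_i$ on $\Delta_m$ and start at a vertex. Every linear scalarization has a vertex minimizer. Any convex combination of $T+1$ vertices has $W\ge1/(T+1)$, while $W^\star=1/m$.

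**Fixed margins give little worst-case protection.** Appendix A.3 shows that $E(m,T,\rho)\ge\rho^{1/m}(1+\rho)^{1-1/m}-\rho$ for every $T$. For fixed $\rho$, this tends to the trivial value $1$ as $m\to\infty$. For five tasks and margin $0.3$, it already exceeds $0.66$.

## 6 Discussion

Recalibration can turn hypervolume weighting into a method for worst-task optimization, and our results give its price. For nonconvex losses the simplest rule cannot be improved in the worst case. For convex losses, unequal references and stored models give a quadratic saving.

The bounds count exactly solved stages, not communication rounds. FedHV itself guarantees only approximate stationarity, and our upper bounds do not certify its margin condition along a training trajectory. The lower bounds do not cover deliberate early stopping or other scalarizations. The logarithmic factors in Theorem 4.3 are large, and the optimal dependence on $\varepsilon$ in the convex case remains open.

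## A Full Theoretical Development

### A.1 Ladders

Take numbers $1=\gamma_0\ge\gamma_1\ge\dots\ge\gamma_{T+1}$ and $\ell_t\in[0,\gamma_t]$ for $1\le t\le T+1$. Put
$$R_t=\gamma_{t-1}+\rho,\qquad h_t(R)=(R-\gamma_t)(R-\ell_t)^{m-1}.$$
These numbers form a *ladder* if
$$h_t(R_t)\ge h_{t+1}(R_t)\qquad(1\le t\le T). \tag{2}$$
Its *height* is $\gamma_T-\gamma_{T+1}$. Since $0<R_t-\gamma_t\le R_t-\gamma_{t+1}$, condition (2) implies $\ell_t\le\ell_{t+1}$. Ladders form a nonempty compact set, so one of maximum height exists.

**Lemma A.1 (Single crossing).** *Let $\ell\le\ell'\le\gamma'\le\gamma<R_0$. If*
$$(R-\gamma)(R-\ell)^{m-1}\ge(R-\gamma')(R-\ell')^{m-1}$$
*holds at $R=R_0$, then it holds for all $R\ge R_0$.*

*Proof.* The logarithm of the ratio of the two sides, multiplied by $R-\gamma'>0$, equals
$$(m-1)\int_\ell^{\ell'}\frac{R-\gamma'}{R-u}\,du-\int_{\gamma'}^{\gamma}\frac{R-\gamma'}{R-u}\,du .$$
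The integrand is nondecreasing in $R$ for $u\le\gamma'$ and nonincreasing for $u\ge\gamma'$. The whole expression is therefore nondecreasing in $R$. ∎

### A.2 Proof of Theorem 4.1(a)

**Lemma A.2 (From runs to ladders).** *The excess of any run of the uniform rule is the height of a ladder.*

*Proof.* Take $\gamma_0,\dots,\gamma_T$ from the run and set $\gamma_{T+1}=\ell_{T+1}=W^\star$. Let $V(R)=\max_\theta\mathrm{HV}_{R\mathbf1}(F(\theta))$.

Fix $t\le T$. Let $s_i=R_t-f_i(\theta^t)\in(0,R_t]$, indexed so that $s_1$ is smallest. Put $a=R_t-\gamma_t\ge s_1$, and define $b>0$ by
$$ab^{m-1}=\prod_is_i=V(R_t).$$
Then $b\le R_t$. Also $V(R_t)\ge(R_t-W^\star)^m\ge a^m$, so $b\ge a$. Hence $\ell_t:=R_t-b$ lies in $[0,\gamma_t]$, and $h_t(R_t)=V(R_t)$.

For $d\ge0$, the function $g(x)=\ln(1+de^{-x})$ is convex. Use its tangent at $\ln a$ for $s_1$ and its tangent at $\ln b$ for the other slacks:
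$$\sum_ig(\ln s_i)-g(\ln a)-(m-1)g(\ln b)\ge\bigl(g'(\ln b)-g'(\ln a)\bigr)\ln\frac a{s_1}\ge0 .$$
Exponentiating and multiplying by $\prod_i s_i$ gives
$$h_t(R_t+d)\le\prod_i(s_i+d)\le V(R_t+d).$$
For $t<T$, apply this at index $t+1$ with $d=R_t-R_{t+1}$. It gives $h_{t+1}(R_t)\le V(R_t)=h_t(R_t)$. For $t=T$, condition (2) follows from $V(R_T)\ge(R_T-W^\star)^m$. ∎

**Lemma A.3 (From ladders to instances).** *For every ladder there is an instance as in Theorem 4.1(a) on which every safe sequence of $T$ stages leaves excess at least the ladder's height.*

*Proof.* Let rung $0$ consist of the vector $\mathbf1$. For $1\le k\le T+1$, let rung $k$ consist of the $m$ vectors with $\gamma_k$ in one coordinate and $\ell_k$ in all others. List these vectors in rung order as $y^{(0)},\dots,y^{(m(T+1))}$.

Fix a smooth $\psi:\mathbb R\to[0,1]$ supported in $(-\frac12,\frac12)$ with $\psi(0)=1$. On $\Theta=[0,m(T+1)]$, with $\theta^0=0$, define
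$$F(\theta)=\mathbf1-\sum_j\psi(\theta-j)\bigl(\mathbf1-y^{(j)}\bigr).$$
The losses lie in $[0,1]$, satisfy $|f_i''|\le\|\psi''\|_\infty$, and have $W^\star\le\gamma_{T+1}$. Moreover $F(\theta)\ge F(j)=y^{(j)}$ for an integer $j$ nearest to $\theta$. Every stage therefore has an integer maximizer, and we let the solver return the smallest one.

We show by induction that $\theta^t$ lies on a rung of index at most $t$. Assume this for the earlier stages. Then every model in $\mathcal A_{t-1}$ has $W\ge\gamma_{t-1}$, so a safe reference has $R:=\max_ir_i\ge R_t$. Relabel the tasks so that $r_1=R$.

Suppose a vector on rung $k+1$, with $k\ge t$, has positive hypervolume. If its entry $\gamma_{k+1}$ is in coordinate $i$, that hypervolume equals
$$\frac{r_i-\gamma_{k+1}}{r_i-\ell_{k+1}}\prod_j(r_j-\ell_{k+1}).$$
The first factor is nondecreasing in $r_i$, so the best vector on this rung has $i=1$. The hypervolume of the corresponding vector on rung $k$, divided by that of this vector, is
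$$\frac{R-\gamma_k}{R-\gamma_{k+1}}\prod_{j\ge2}\frac{r_j-\ell_k}{r_j-\ell_{k+1}}\ \ge\ \frac{h_k(R)}{h_{k+1}(R)}\ \ge\ 1 .$$
The first inequality uses $\ell_k\le\ell_{k+1}<r_j\le R$. The second uses (2), $R\ge R_t\ge R_k$, and Lemma A.1.

The smallest maximizer is therefore not on rung $k+1$, which completes the induction. Every model in $\mathcal A_T$ has $W\ge\gamma_T$. ∎

Lemma A.2 bounds $E(m,T,\rho)$ by the maximum height. Lemma A.3 shows that every rule, including the uniform rule, incurs at least that height on one instance. Hence $E(m,T,\rho)$ equals the maximum height, and part (a) follows. ∎

### A.3 Proof of Theorem 4.1(b)

Write $q=q_m$.

**Upper bound.** Fix a ladder. For $1\le t\le T+1$, put
$$d_t=\gamma_{t-1}-\gamma_t,\qquad U_t=(R_t-\ell_t)^{m-1},\qquad Z_t=(d_t+\rho)U_t-\rho R_1^{m-1}.$$
Since $U_t\le R_1^{m-1}$, we have $Z_t\le d_tU_t$. Condition (2) gives $(d_t+\rho)U_t\ge(d_t+d_{t+1}+\rho)U_{t+1}$, that is,
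$$Z_t\ge Z_{t+1}+d_tU_{t+1}.$$

Suppose $Z_{T+1}>0$. Then every $Z_t$ is positive, and $d_t\ge Z_t/U_t$ yields
$$\frac{Z_{t+1}}{Z_t}+\frac{U_{t+1}}{U_t}\le1 .$$
Average over $t=1,\dots,T$ and apply the AM–GM inequality to each term:
$$(Z_{T+1}/Z_1)^{1/T}+(U_{T+1}/U_1)^{1/T}\le1 .$$
Here $Z_1\le R_1^m$ and $U_1\le R_1^{m-1}$. Since $\ell_{T+1}\le\gamma_{T+1}$, also $U_{T+1}\ge Z_{T+1}^{(m-1)/m}$. Writing $Z_{T+1}=R_1^mz^{mT}$ with $z>0$, we obtain $z^m+z^{m-1}\le1$, so $z\le q$.

Thus $Z_{T+1}\le R_1^mq^{mT}$ whatever its sign. With $X=(q^{mT}+\rho)^{1/m}$,
$$(d_{T+1}+\rho)^m\le(d_{T+1}+\rho)U_{T+1}\le R_1^mX^m .$$
The height $d_{T+1}$ is at most $(1+\rho)X-\rho$, which is at most $X$ when $X\le1$. When $X>1$ the bound is trivial.

**Margin lower bound.** Take $\gamma_t=1$ and $\ell_t=0$ for $t\le T$. Take $\gamma_{T+1}=\ell_{T+1}=1-g$, where
$$g=\rho^{1/m}(1+\rho)^{1-1/m}-\rho\in[0,1].$$
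Then (2) holds with equality. The ratio $g/\rho^{1/m}=(1+\rho)^{1-1/m}-\rho^{1-1/m}$ decreases in $\rho$. It is therefore at least $2^{1-1/m}-1>1/3$.

**Rate lower bound.** For $1\le t\le T+1$, let
$$c_t=\min\{t,T+2-t\}^{-2},\qquad a_t=q^tc_t .$$
Define $b_{T+1}=a_{T+1}$ and, backwards,
$$b_t=(1+a_{t+1}/a_t)^{1/(m-1)}(a_t+b_{t+1}).$$
Set $\gamma_t=1-\sum_{s\le t}a_s/b_1$ and $\ell_t=\gamma_{t-1}-b_t/b_1$. Since $b_t\ge a_t+b_{t+1}$,
$$0=\ell_1\le\dots\le\ell_{T+1}=\gamma_{T+1}<\dots<\gamma_0=1 .$$
The recursion says exactly that $h_t(\gamma_{t-1})=h_{t+1}(\gamma_{t-1})$. Lemma A.1 then gives (2), so this is a ladder of height $q^{T+1}/b_1$.

It remains to bound $b_1$. With $\Pi_t=\prod_{s\le t}(1+a_{s+1}/a_s)^{1/(m-1)}$,
$$b_1=\sum_{t=1}^Ta_t\Pi_t+a_{T+1}\Pi_T .$$
Put $x_s=c_{s+1}/c_s$ and $\alpha=q/(1+q)$. The identity $1+q=q^{-(m-1)}$ and Hoeffding's lemma for a Bernoulli variable give
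$$1+qx_s=q^{-(m-1)}(1-\alpha+\alpha x_s)\le q^{-(m-1)}x_s^\alpha e^{(\ln x_s)^2/8}.$$
We have $\prod_{s\le t}x_s=c_{t+1}\le1$ and
$$\sum_s(\ln x_s)^2\le8\sum_{k\ge1}\ln^2(1+1/k)\le8\sum_{k\ge1}\frac1{k(k+1)}=8 .$$
Hence $\Pi_t\le eq^{-t}$, and $b_1\le e\sum_tc_t\le e\pi^2/3<9$. Since $q\ge q_2>3/5$, the height is at least $q^T/15$. ∎

### A.4 Proof of Theorem 4.3

Let $y$ be the loss vector returned by a stage with reference $r$. Moving the returned model a fraction $\lambda$ toward a minimizer of $W$ gives losses at most $(1-\lambda)y+\lambda W^\star\mathbf1$. This cannot increase the hypervolume, so differentiating at $\lambda=0$ gives
$$\sum_i\frac{y_i-W^\star}{r_i-y_i}\le0. \tag{3}$$

**Lemma A.4 (Capped scalarization).** *Let $p\in\Delta_m$ be positive, $c\ge W^\star$, and $\kappa,\Lambda>0$. If the reference*
$$r_i=c+\min\{\kappa/p_i,\Lambda\} \tag{4}$$
*is safe, then the returned loss vector satisfies $y\le(c+\Lambda)\mathbf1$ and $\langle p,y\rangle\le c+m\kappa W^\star/\Lambda$.*

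*Proof.* The first claim follows from $y<r$. Let $u_i=r_i-c$, so that $p_i/\kappa\le1/u_i\le p_i/\kappa+1/\Lambda$. We claim that
$$\frac{y_i-W^\star}{r_i-y_i}\ge\frac{p_i}\kappa(y_i-c)-\frac{W^\star}\Lambda .$$

- If $y_i\ge c$, the left side is at least $(y_i-c)/u_i\ge p_i(y_i-c)/\kappa$.
- If $W^\star\le y_i<c$, the left side is nonnegative and the right side is negative.
- If $y_i<W^\star$, then $r_i-y_i\ge u_i$. The left side is at least $(y_i-W^\star)(p_i/\kappa+1/\Lambda)$, and the claim follows from $y_i\ge0$ and $c\ge W^\star$.

Sum over $i$ and use (3). ∎

**Parameters and pools.** Fix $\nu\in(0,1/8]$, and put
$$\eta=\frac{\varepsilon}{16J},\qquad n=\Bigl\lceil\frac{\ln m}{\eta^2\nu}\Bigr\rceil .$$
A *$(b,L)$-pool* is a list of $n$ available models whose loss vectors $y^1,\dots,y^n$ satisfy, for every task $i$,
$$\max_sy_i^s\le L,\qquad\frac1n\sum_s\min\{y_i^s,b/\nu\}\le b .$$
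Call an entry $y_i^s>b/\nu$ a *spike*. Each task has at most $\nu n$ spikes. If $L\le b/\nu$ there are none, and the average of the pool has $W\le b$ by convexity.

**Lemma A.5 (Building a pool).** *Let $a>0$. Suppose that, for any positive $p\in\Delta_m$, one safe stage can return $y\le L\mathbf1$ with $\langle p,y\rangle\le a$. Then $n$ stages produce a $(b,L)$-pool with $b=a/(1-\eta)^2$.*

*Proof.* Let $\tau=b/\nu$ and $x_i^s=\min\{y_i^s/\tau,1\}$. At step $s$, use $p_i\propto\exp(\eta\sum_{s'<s}x_i^{s'})$. Each step multiplies the total unnormalized weight by at most $1+(e^\eta-1)a/\tau$. Hence, for every $i$,
$$\eta\sum_sx_i^s\le\ln m+n(e^\eta-1)a/\tau .$$
Since $e^\eta-1\le\eta/(1-\eta)$,
$$\frac1n\sum_s\min\{y_i^s,\tau\}\le\frac{\tau\ln m}{\eta n}+\frac a{1-\eta}\le\eta b+(1-\eta)b=b. \qquad∎$$

**Lemma A.6 (Halving the cap).** *Suppose a $(b,L)$-pool is available, with $b\ge\max\{W^\star,2\rho\}$ and $L>b/\nu$. For any positive $p\in\Delta_m$, one safe stage returns $y\le(L/2)\mathbf1$ with*
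$$\langle p,y\rangle\le\frac b{1-\eta}+\rho+\frac{8m\nu^2W^\star}\eta .$$

*Proof.* Let $S=\{i:p_i>\nu/\eta\}$, so that $|S|\le\eta/\nu$. Discard every pool member with a spike in $S$. At most $\eta n$ members are discarded. Let $\theta'$ be the average of the rest. By convexity,
$$f_i(\theta')\le\frac b{1-\eta}\quad(i\in S),\qquad f_i(\theta')\le\frac{b+\nu L}{1-\eta}\le\frac b{1-\eta}+2\nu L\quad(i\notin S).$$
Use the reference (4) with
$$c=\frac b{1-\eta}+\rho,\qquad\kappa=\frac{2\nu^2L}\eta,\qquad\Lambda=\frac L4 .$$
For $i\notin S$, both $\kappa/p_i$ and $\Lambda$ are at least $2\nu L$. Thus (1) holds at $\theta'$. Also $c\le2b<2\nu L\le L/4$. Lemma A.4 now gives both conclusions. ∎

**First stage.** Use the reference $R\mathbf1$ with $R=W(\theta^0)+\rho$, and put $W_1=W(\theta^1)$. Cross-multiplying shows that
$$\frac{y_i-W^\star}{R-y_i}\ge\frac{y_i-W^\star}{R-W^\star}.$$
So (3) gives $\sum_iy_i\le mW^\star$, and $W_1/m\le W^\star\le W_1$. If $W_1=0$, stop.

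Otherwise, run the phases below for each guess $v=W_1(1+\varepsilon/2)^{-j}\ge W_1/m$, where $j=0,1,\dots$. There are at most $J/\varepsilon$ guesses. Before each stage, check (1) at the prescribed starting model, and abandon the guess if it fails. Return the best output over all guesses.

One guess satisfies $W^\star\le v\le(1+\varepsilon/2)W^\star$. We analyze that guess.

**Phase one.** Start every stage at $\theta^1$ and use (4) with $c=v+2\rho$, $\kappa=mv$ and $\Lambda=m^2v/\eta$. This is safe because $\min\{\kappa/p_i,\Lambda\}\ge mv\ge W_1$. Lemma A.4 gives $\langle p,y\rangle\le c+\eta v\le c/(1-\eta)$. Lemma A.5 then produces a pool with
$$b_1=\frac{v+2\rho}{(1-\eta)^3},\qquad L_1=\frac{2m^2b_1}\eta .$$

**Later phases.** While $L_j>b_j/\nu$, Lemmas A.6 and A.5 produce a new pool with
$$b_{j+1}=\frac{b_j+2\rho+8m\nu^2v/\eta}{(1-\eta)^3},\qquad L_{j+1}=\frac{L_j}2 .$$
Once $L_j\le b_j/\nu$, output the average of the pool.

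We have $2^{J/2}\ge16m^2/\varepsilon^2$ and $2^{J/2}\ge J$. Therefore
$$L_J=\frac{64Jm^2b_1}{\varepsilon2^J}\le4b_1,$$
so at most $J$ pools are built. Since $(1-\eta)^{-3J}\le(1-3\varepsilon/16)^{-1}\le1+\varepsilon/4$, the output satisfies
$$
\begin{aligned}
W(\hat\theta)&\le(1+\varepsilon/4)\bigl(v+2J\rho+128J^2m\nu^2v/\varepsilon\bigr)\\
&\le\bigl(1+\varepsilon+256J^2m\nu^2/\varepsilon\bigr)W^\star+3J\rho .
\end{aligned}\tag{5}
$$

**Stage count.** We have $n\le256J^3/(\varepsilon^2\nu)$. The total number of stages is at most
$$1+(J/\varepsilon)\,Jn\le\frac{257J^5}{\varepsilon^3\nu}.$$
Choose $\nu=257J^5/(\varepsilon^3T)$. If $\nu\le1/8$, then (5) is the claimed bound. If $\nu>1/8$, output $\theta^1$, which satisfies (5) because $W_1\le mW^\star$. ∎

### A.5 Proof of Theorem 4.4

**The instance.** Let $H=1+\ln n$ and $\delta=8H/m$. The hypothesis gives $n^2\delta\le1/2$ and $\lfloor m/2\rfloor-n\ge m/3$.

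Draw distinct tasks $\pi(1),\dots,\pi(n)$ uniformly at random. On $\Theta=\Delta_{n+1}$, define
$$f_i(\theta)=o(\theta)+\sum_{j=1}^n\theta_j\mathbf1\{\pi(j)=i\},\qquad o(\theta)=\delta\sum_{j=1}^{n+1}(j-1)\theta_j .$$
Let $\Theta_k$ be the face spanned by the first $k$ vertices, and let $\theta^0$ be the first vertex.

The last vertex shows that $W^\star\le n\delta$. Every model in $\Theta_n$ has $W\ge1/n$. It therefore suffices to show that the rule stays in $\Theta_n$ with probability at least $1/2$.

The linear map $F$ is injective on $\Theta$, and the log-hypervolume is strictly concave in the losses. Each safe stage thus has a unique maximizer.

**Lemma A.7 (Limited progress).** *Let $r$ be safe at some $\theta'\in\Theta_k$. Let $G$ contain the $\lceil m/2\rceil$ tasks with the largest references, with ties broken by index. If $k<K\le n$ and $\pi(K)\in G$, then the maximizer $\theta$ lies in $\Theta_K$.*

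*Proof.* Put $s_i=r_i-f_i(\theta)>0$ and $D=\delta\sum_i1/s_i$. Then
$$\partial_j\Phi_r(\theta)=\frac1{s_{\pi(j)}}+(j-1)D\quad(j\le n),\qquad\partial_{n+1}\Phi_r(\theta)=nD .$$
Suppose that $\theta_l>0$ for some $l>K$. Optimality on the simplex gives $\partial_j\Phi_r\ge\partial_l\Phi_r\ge(l-1)D$ for all $j$. Hence $s_{\pi(j)}\le1/((l-j)D)$ for $j\le K$, and
$$\sum_{j\le K}s_{\pi(j)}\le\frac HD. \tag{6}$$

Let $\mu=\frac12\|\theta-\theta'\|_1=\sum_{j\le k}(\theta_j'-\theta_j)_+$. Then $\theta_K\le\mu$ and $o(\theta)-o(\theta')\le n\delta\mu$. Safety at $\theta'$ and positivity of the slacks give
$$s_{\pi(j)}\ge(\theta_j'-\theta_j)_+-n\delta\mu\qquad(j\le k).$$
Summing yields $\sum_{j\le k}s_{\pi(j)}\ge(1-n^2\delta)\mu\ge\mu/2$. Together with (6),
$$r_{\pi(K)}-o(\theta)=s_{\pi(K)}+\theta_K\le2\sum_{j\le K}s_{\pi(j)}\le\frac{2H}D .$$

At least $m/3$ tasks lie outside both $G$ and the range of $\pi$. Each has loss $o(\theta)$ and reference at most $r_{\pi(K)}$, so its slack is at most $2H/D$. Therefore
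$$D=\delta\sum_i\frac1{s_i}\ge\delta\cdot\frac m3\cdot\frac D{2H}=\frac43D,$$
a contradiction. ∎

**Revealing the hidden tasks.** Fix the rule's random seed and reveal $\pi(1)$. Suppose that $\pi(1),\dots,\pi(k)$ have been revealed and that all available models lie in $\Theta_k$. The rule's observations, and hence its next reference and the set $G$, depend only on these entries.

Reveal further entries one at a time until some $\pi(K)$ lies in $G$. By Lemma A.7, the stage returns the unique maximizer over $\Theta_K$. This model and the restriction of $F$ to $\Theta_K$ depend only on $\pi(1),\dots,\pi(K)$, so the invariant continues.

Each newly revealed entry lies in $G$ with conditional probability at least $(m/2-n)/m\ge1/3$. Stop when $T$ stages are complete or the list is exhausted. The expected number of entries revealed after $\pi(1)$ is at most $3T$. Exhausting the list requires $n-1=6T$ of them, which by Markov's inequality has probability at most $1/2$.

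With probability at least $1/2$, therefore, $\hat\theta\in\Theta_n$ and
$$W(\hat\theta)\ge\frac1n\ge\frac{W^\star}{n^2\delta}=\frac m{8n^2H}\,W^\star .$$
Averaging over the seed and exchanging the two expectations gives a fixed $\pi$ for which the same probability bound holds. ∎
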